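# Nearly Positive Semidefinite Binary Matrices and Clique Packings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric binary matrices that lie near the cone of positive semidefinite (psd) matrices. Letchford & Sørensen showed that such a matrix lies in the cone exactly when it is a sum of all-ones blocks on disjoint index sets. We prove a quantitative version: a symmetric binary matrix of order $n$, at Frobenius distance $\delta$ from the cone, can be put into this form by changing $O(n\delta+\sqrt n\,\delta^2)$ entries. The order of this bound is best possible for $1\le\delta\le\sqrt n$ and for $\delta$ of order $n^{3/4}$. Between these ranges a gap remains. We then show that a graph with least eigenvalue at least $-\lambda$, where $\lambda\ge1$, is within $O(\min\{\lambda^2n^{3/2},\ \lambda^{3/2}n^{3/2}+\lambda^6n\})$ edits of a disjoint union of cliques. The same method gives an analogue, for arbitrary graphs, of Neumaier's $\mu$-bound.

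## 1 Introduction

Let us call a binary matrix a *clique packing matrix* if it equals $\sum_C\mathbf 1_C\mathbf 1_C^T$, where $C$ runs over a family of disjoint index sets. With a symmetric matrix $M\in\{0,1\}^{n\times n}$ we associate two distances:

- $\delta(M)$, the Frobenius distance from $M$ to the psd cone, so that $\delta(M)^2$ is the sum of the squares of the negative eigenvalues;
- $h(M)$, the least number of entries in which $M$ differs from a clique packing matrix.

The characterisation of binary psd matrices by Letchford & Sørensen [12, Proposition 1] says that $\delta(M)=0$ if and only if $h(M)=0$. It underlies their work on binary psd polytopes, and later work on integer semidefinite programming (e.g., de Meijer & Sotirov [13]).

In this paper, we strengthen the characterisation to the inequality

$$h(M)=O\big(n\,\delta(M)+\sqrt n\,\delta(M)^2\big),\tag{1}$$

which holds for every symmetric binary matrix, with an absolute constant. We also construct matrices with $\delta(M)\le\delta$ and $h(M)=\Omega(n\delta+\delta^{8/3})$, for all large $n$ and $1\le\delta\le n^{3/4}$. So the worst case is $\Theta(n\delta)$ for $1\le\delta\le\sqrt n$, and $n^{3/4}$ is the exact order of $\delta$ below which $h(M)=o(n^2)$ is forced. We do not determine the worst case when $\sqrt n\ll\delta\ll n^{3/4}$.

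Earlier work has concentrated on the case $M=A+I$, where $A$ is the adjacency matrix of a graph with least eigenvalue at least $-\lambda$. Räty, Sudakov & Tomon [15] conjectured, in complementary form, that regular graphs with $\lambda=o(n^{1/4})$ have $h(M)=o(n^2)$. A construction of de Caen [3] shows that the exponent cannot be raised. Zhang [18] and Jin *et al.* [10] obtained the conclusion for all graphs with $\lambda\le n^\gamma$ and fixed $\gamma<1/4$. For $\gamma<1/6$, the latter authors obtained $h(M)=O(n^{2-\alpha})$ with some $\alpha(\gamma)>0$. See Yip [17] for further power savings, and Janzer, Tomon & Yip [9] for versions involving maximum cuts.

The closest result known to us is due to Xu & Zhou [16, Theorem 3.5]. It states that $\eta n^2$ edits suffice, provided that $n$ is large in terms of $\eta$ and that $A+R$ has least eigenvalue at least $-\eta^4n^{1/4}/(4\cdot10^9)$, for some psd $R$ with $R_{ii}\le2$ and Frobenius norm at most $n^{2/3}$. By (1), once $n\ge C\eta^{-2}$, it is enough that $A+R$ be psd for an arbitrary symmetric $R$ of norm at most $c\sqrt\eta\,n^{3/4}$. Here $c,C>0$ are absolute constants. Psd corrections of adjacency matrices are also studied in the recent preprint [19], with which we have not made a detailed comparison.

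For the eigenvalue problem itself, we obtain, for all $n$ and all $\lambda\ge1$,

$$h(A+I)=O\big(\min\{\lambda^2n^{3/2},\ \lambda^{3/2}n^{3/2}+\lambda^6n\}\big).\tag{2}$$

When $\lambda=n^\gamma$, this gives $\alpha=1/2-2\gamma$ for every $\gamma<1/4$, and $\alpha=1/2-3\gamma/2$ for $\gamma\le1/9$.

The remaining sections are arranged as follows. In Sect. 2, we bound $h(M)$ by a weighted count of violated transitivity constraints. Sect. 3 contains the matrix inequalities that control this count. In Sect. 4, we prove (1) and give the lower bounds. Finally, in Sect. 5, we turn to the least eigenvalue and prove (2).

## 2 Conflicts

We write $X[S,T]$ for a submatrix and $X[S]$ for a principal submatrix. The entrywise product, trace inner product and Frobenius norm are denoted by $X\circ Y$, $\langle X,Y\rangle$ and $\|X\|$. The all-ones matrix is $J$, and $X\preceq Y$ means that $Y-X$ is psd. Recall that, for psd $X$ and $Y$, the matrix $X\circ Y$ is psd and $\langle X,Y\rangle\ge0$.

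A symmetric binary matrix $M$ with unit diagonal represents a graph. We let $N_i=\{j:M_{ij}=1\}$, which contains $i$, and $d_i=|N_i|$. A *conflict* consists of a *centre* $i$ and an unordered pair of *ends* $\{j,k\}$ with $M_{ij}=M_{ik}=1$ and $M_{jk}=0$. Such an $M$ is a clique packing matrix if and only if it has no conflict.

We begin with a simple observation, which is essentially the argument of [12].

**Proposition 1.** *If $M$ is a symmetric binary matrix with $h(M)>0$, then $\delta(M)\ge2/5$.*

*Proof.* If $M_{ij}=1$ and $M_{ii}=0$ for some $i,j$, the corresponding principal submatrix of order 2 has an eigenvalue at most $(1-\sqrt5)/2$. Otherwise, the rows with zero diagonal entry vanish, and the other indices contain a conflict. Its principal submatrix has the eigenvalue $1-\sqrt2$. Now apply interlacing. □

For the rest of this section, $M$ has unit diagonal. Summing over all conflicts, with centre $i$ and ends $j,k$, we define

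$$\Phi=\sum\frac1{d_i},\qquad \Psi=\sum\frac1{\max\{d_i,d_j,d_k\}}.$$

Note that

$$\sum_i\sum_{j\in N_i}\frac{|N_i\setminus N_j|}{d_i}=2\Phi.\tag{3}$$

The next proof uses a single parallel round of the pivoting method of Ailon, Charikar & Newman [1]. See also Chierichetti *et al.* [5] for parallel pivoting, and Davies *et al.* [6] for the use of neighbourhood overlaps in clustering.

**Proposition 2.** *We have $h(M)\le8\Phi$.*

*Proof.* Order the indices uniformly at random. Say that $i$ *joins* $k$ if $k\in N_i$ and $k$ is the first element of $N_i\cup N_k$. Each index joins at most one index. Form a block from the indices that join $k$, for each $k$, and make all other indices singleton blocks. Distinct indices $i,j$ then share a block with probability

$$\sum_{k\in N_i\cap N_j}\frac1{|N_i\cup N_j\cup N_k|}.$$

Each term is at most $1/d_k$. So the expected number of zeros of $M$ that become ones is at most $2\Phi$.

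Now let $M_{ij}=1$ with $i\ne j$, and put $u=|N_i\cup N_j|$. The probability that $i$ and $j$ are separated is

$$\frac{|N_i\triangle N_j|}{u}+\sum_{k\in N_i\cap N_j}\Big(\frac1u-\frac1{|N_i\cup N_j\cup N_k|}\Big)\le\frac{|N_i\setminus N_j|}{d_i}+\frac{|N_j\setminus N_i|}{d_j}+\sum_{k\in N_i}\frac{|N_k\setminus N_i|}{d_id_k}.$$

Sum over the ordered pairs $(i,j)$. By (3), each of the three terms contributes at most $2\Phi$. For the last one, we use the fact that there are at most $d_i$ choices of $j$. The expected total number of changes is therefore at most $8\Phi$. □

Although $\Psi$ can be smaller than $\Phi$, the two have the same order:

**Proposition 3.** *We have $\Phi\le150\Psi$, and hence $h(M)\le1200\Psi$.*

*Proof.* Let $x_j$ be the number of $i\in N_j$ with $d_i<d_j/6$, and $y_j$ the number with $d_i>6d_j$. Both $\sum_jx_j$ and $\sum_jy_j$ count the edges whose end-degrees have ratio above 6. Call these edges *steep*, and let $x$ be their number.

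A conflict with centre $i$ and $\max\{d_j,d_k\}>6d_i$ contains a steep edge whose lower end is $i$. Each steep edge arises in this way from at most $d_i$ conflicts, each contributing $1/d_i$ to $\Phi$. Thus $\Phi\le6\Psi+x$.

Let $L_j=\{l\in N_j:d_l\le6d_j\}$, and let $\Psi_j$ be the contribution to $\Psi$ of the conflicts with centre $j$. If $|L_j|<d_j/3$, then $x_j\le|L_j|\le y_j/2$. Otherwise, each $i$ counted by $x_j$ satisfies $|L_j\setminus N_i|\ge d_j/6$. This gives at least $x_jd_j/12$ conflicts with centre $j$, each of weight at least $1/(6d_j)$, so that $x_j\le72\Psi_j$. Summing over $j$ yields $x\le x/2+72\Psi$, that is, $x\le144\Psi$. □

## 3 Matrix Inequalities

We now construct a psd matrix that detects many conflicts at once. Entrywise products were already central in [10, 18]. We also use the fact that the positive and negative parts of a symmetric matrix agree wherever the matrix vanishes, which was exploited by Ando & Lin [2].

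Given a real matrix $B$, with rows indexed by $S$ and columns by a disjoint set $T$, we define

$$F=(BB^T)^{1/2},\qquad F'=(B^TB)^{1/2},\qquad W=\begin{pmatrix}F\circ F&-B\circ B\\-(B\circ B)^T&F'\circ F'\end{pmatrix}.$$

**Proposition 4.** *Let $M$ be symmetric and binary, and suppose that $B$ vanishes wherever $M[S,T]$ does. Then $W$ is psd, and*

$$\mathbf 1_S^TW\mathbf 1_S=\|B\|^2,\qquad\langle M[S\cup T],W\rangle\le0.\tag{4}$$

*Moreover, every psd matrix $E$ indexed by $S\cup T$ satisfies*

$$\langle E,W\rangle\le2\langle E[S],F\circ F\rangle+2\langle E[T],F'\circ F'\rangle.\tag{5}$$

*Proof.* A singular value decomposition of $B$ shows that both of the matrices

$$\begin{pmatrix}F&\pm B\\\pm B^T&F'\end{pmatrix}$$

are psd. Their entrywise product is $W$.

Since $\|F\|=\|F'\|=\|B\|$, the first part of (4) holds, and the entries of $W$ sum to zero. The entries of $W$ are non-negative wherever $M$ vanishes, which gives the second part.

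Finally, reversing the signs of the off-diagonal blocks of $W$ gives a psd matrix $\widetilde W$. Inequality (5) states that $\langle E,W\rangle\le\langle E,W+\widetilde W\rangle$. □

To estimate the right-hand side of (5), we use a block-matrix argument of a standard kind (cf. Horn & Mathias [8]).

**Proposition 5.** *If $\begin{pmatrix}X&B\\B^T&Y\end{pmatrix}$ is psd, then there is a psd matrix $R$ such that*

$$F\circ F\preceq X\circ R,\qquad\operatorname{tr}R\le\operatorname{tr}Y,\qquad\|R\|\le\|Y\|.$$

*Proof.* Take a reduced singular value decomposition $B=U\Sigma V^T$, and put $K=UV^T$ and $R=KYK^T$. As $K$ is a contraction, the last two inequalities hold. Since $BK^T=F$ and $F$ is symmetric, the matrices

$$\begin{pmatrix}X&F\\F&R\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}R&F\\F&X\end{pmatrix}$$

are psd. Evaluating their entrywise product at a vector $(z,-z)$ gives $z^T(X\circ R-F\circ F)z\ge0$. □

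**Corollary 1.** *In Proposition 5, suppose that $X=D(M+E)D$, where $M$ is symmetric and binary, $E$ is psd, and $D$ is diagonal with entries $a_i$. If row $i$ of $E$ has Euclidean norm at most $r_i$ for each $i$, then*

$$\langle E,F\circ F\rangle\le\|DED\|\,\|Y\|+\max_i(a_i^2r_i^2)\operatorname{tr}Y.$$

*Proof.* We have

$$\langle E,F\circ F\rangle\le\langle E,X\circ R\rangle=\langle D(E\circ M)D,R\rangle+\langle D(E\circ E)D,R\rangle.$$

The first term is at most $\|DED\|\,\|Y\|$ by Cauchy–Schwarz. For the second, note that any vector $z$ satisfies

$$\sum_{i,j}a_iz_ia_jz_jE_{ij}^2\le\sum_ia_i^2z_i^2\sum_jE_{ij}^2.$$

Hence $D(E\circ E)D\preceq\max_i(a_i^2r_i^2)\,I$. □

## 4 Approximate Characterisation

### 4.1 The Upper Bound

We are now ready for the main result. No attempt has been made to optimise the constant.

**Theorem 1.** *Let $M\in\{0,1\}^{n\times n}$ be symmetric, and let $\delta=\delta(M)$. Then*

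$$h(M)\le60000\,(n\delta+\sqrt n\,\delta^2).$$

*Proof.* By Proposition 1, we may assume that $\delta\ge2/5$. Change all diagonal entries of $M$ to 1. This costs at most $n\le5n\delta/2$ changes, and does not increase the distance to the psd cone.

Write the new matrix as $M=M_+-M_-$, where $M_+$ and $M_-$ are its psd spectral parts, and put

$$E=2M_-,\qquad Q=M+E.$$

Both $Q+M$ and $Q-M$ are psd, and therefore

$$\begin{pmatrix}Q&M\\M&Q\end{pmatrix}\succeq0.\tag{6}$$

Let $r_i$ be the norm of row $i$ of $E$, let $q_i=Q_{ii}=1+E_{ii}$, and set

$$\sigma=2\delta,\qquad\omega=\sqrt n+\sigma,\qquad\tau=\sqrt n\,\omega/\sigma\ge1.$$

Then

$$\sum_ir_i^2\le\sigma^2,\qquad\sum_iq_i^2\le\omega^2,\qquad\sum_iq_i\le\sqrt n\,\omega.\tag{7}$$

*Removing indices.* As long as some row $i$ of the current principal submatrix of $M$ has fewer than $\tau r_i^2$ ones, make $i$ a singleton block and remove it. The total cost is at most $2\tau\sigma^2=2\sqrt n\,\omega\sigma$.

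From now on, all matrices are restricted to the surviving indices, and $N_i$, $d_i$ and $\Psi$ refer to the restricted $M$. The numbers $r_i$ still bound the row norms of $E$, the relations (6) and (7) remain valid, and

$$r_i^2\le d_i/\tau\quad\text{for all }i.\tag{8}$$

*Conflicts with a given end.* Fix an index $k$, and let

$$S=N_k,\qquad T=\{j\notin N_k:d_j\le d_k\},\qquad a_i=\max\{d_i,d_k\}^{-1/2}\quad(i\in S).$$

Put $D=\operatorname{diag}(a_i)$, $B=DM[S,T]$ and $e_k=\|B\|^2$. Every conflict can be labelled so that its ends satisfy $d_j\le d_k$, and its weight in $\Psi$ is then $a_i^2$. Hence

$$\Psi\le\sum_ke_k.$$

To bound $e_k$, we may assume that $T\ne\emptyset$. Column $k$ of $M$, restricted to $S\cup T$, is $\mathbf 1_S$. So (6) gives $\mathbf 1_S\mathbf 1_S^T\preceq q_kQ[S\cup T]$. Taking the inner product with $W$, and using (4) and (5), we obtain

$$e_k\le q_k\langle E[S\cup T],W\rangle\le2q_k\big(\langle E[S],F\circ F\rangle+\langle E[T],F'\circ F'\rangle\big).\tag{9}$$

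Also by (6), the matrix

$$\begin{pmatrix}DQ[S]D&B\\B^T&Q[T]\end{pmatrix}$$

is psd. Thus Corollary 1 applies to the first term in (9). It applies to the second as well, with the two blocks interchanged and with unit weights.

Let $\beta_k=\sum_{i\in N_k}r_i^2/d_i$, so that $\beta_k\le d_k$ by (8). Since $a_i^2a_{i'}^2\le1/(d_id_k)$ and $\sum_{i\in S}a_i^2\le1$, we have

$$\|DE[S]D\|\le\sqrt{\beta_k/d_k}\le1,\qquad\|DM[S]D\|\le1,\qquad\|DQ[S]D\|\le2.$$

By (8) and the definition of $T$, both $\|M[T]\|^2$ and $\|E[T]\|^2$ are at most $\sum_{j\in T}d_j\le nd_k$. Hence $\|Q[T]\|\le2\sqrt{nd_k}$.

Furthermore, (8) gives $a_i^2r_i^2\le1/\tau$ for $i\in S$ and $r_j^2\le n/\tau$ for $j\in T$. Corollary 1 now yields

$$\langle E[S],F\circ F\rangle\le2\sqrt{n\beta_k}+\frac{\sqrt n\,\omega}{\tau}=2\sqrt{n\beta_k}+\sigma,$$

$$\langle E[T],F'\circ F'\rangle\le2\sigma+\frac n\tau\sum_{i\in N_k}\frac{q_i}{\max\{d_i,d_k\}}.$$

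*Summation.* Each $i$ belongs to exactly $d_i$ of the sets $N_k$, so $\sum_k\beta_k\le\sigma^2$. By Cauchy–Schwarz, $\sum_kq_k\sqrt{\beta_k}\le\omega\sigma$. Using $2q_iq_k\le q_i^2+q_k^2$ and symmetry, we also have

$$\sum_k\sum_{i\in N_k}\frac{q_kq_i}{\max\{d_i,d_k\}}\le\sum_kq_k^2\le\omega^2.$$

Summing (9) over $k$ therefore gives

$$\Psi\le2\Big(2\sqrt n\,\omega\sigma+3\sigma\sqrt n\,\omega+\frac{n\omega^2}{\tau}\Big)=12\sqrt n\,\omega\sigma.$$

By Proposition 3, the total number of changes made to the original matrix is at most

$$\tfrac52n\delta+14402\sqrt n\,\omega\sigma.$$

Since $\sqrt n\,\omega\sigma=2n\delta+4\sqrt n\,\delta^2$, the result follows. □

### 4.2 Lower Bounds

Two families of matrices limit any improvement to Theorem 1.

*Example 1.* Let $X,U,V$ be disjoint sets with $|X|=t$ and $|U|=|V|=q\ge t$, and let

$$M=\mathbf 1_{X\cup U}\mathbf 1_{X\cup U}^T+\mathbf 1_{X\cup V}\mathbf 1_{X\cup V}^T-\mathbf 1_X\mathbf 1_X^T.$$

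This matrix is binary, and $\delta(M)\le\|\mathbf 1_X\mathbf 1_X^T\|=t$. Number the elements of $U$ and $V$ modulo $q$. The $tq$ conflicts with centre $x_l$ and ends $u_j,v_{j+l}$ have no pair of indices in common. Hence $h(M)\ge2tq$.

The second example is a variant of de Caen's construction [3]. It uses the following fact (Calderbank *et al.* [4]): when $d$ is a power of 4, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$.

*Example 2.* Let $d\ge16$ be a power of 4, and take $q=d/2$ of these bases. Let $\Gamma$ be the Gram matrix of the resulting $m=qd$ vectors. Then $\Gamma^2=q\Gamma$, so that $\Gamma\preceq qI$ and $\|\Gamma\|^2=qm$. Let $Z$ be the clique packing matrix whose blocks are the bases, and put

$$M=\tfrac12\big(J+Z+\sqrt d\,(\Gamma-I)\big).$$

This matrix is binary with unit diagonal, and $M+\frac12\sqrt d\,I$ is psd. Thus $\delta(M)\le\frac12\sqrt{dm}\le d^{3/2}$.

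Any clique packing matrix $M'$ satisfies $\langle M',\Gamma\rangle\le q\operatorname{tr}M'\le qm$. Consequently,

$$\langle M-M',\Gamma\rangle\ge\tfrac12\sqrt d\,(q-1)m-qm\ge\tfrac3{16}\sqrt d\,qm.$$

By Cauchy–Schwarz, $h(M)\ge9m^2/256$.

Now let $H(n,\delta)$ be the largest value of $h(M)$ over the symmetric binary matrices of order $n$ with $\delta(M)\le\delta$.

**Corollary 2.** *For $n\ge81$ and $1\le\delta\le n^{3/4}$, we have $H(n,\delta)=\Omega(n\delta+\delta^{8/3})$. In particular, $H(n,\delta)=\Theta(n\delta)$ for $1\le\delta\le\sqrt n$. Moreover, as $n\to\infty$, we have $H(n,\delta)=o(n^2)$ if and only if $\delta=o(n^{3/4})$.*

*Proof.* Padding a matrix with zero rows and columns changes neither of its two distances. Example 1, with $t=\lfloor\delta\rfloor$ and $q=\lfloor n/3\rfloor$, gives $\Omega(n\delta)$. This suffices if $\delta<64$.

Otherwise, use Example 2, with $d$ the largest power of 4 not exceeding $\delta^{2/3}$. Its order is at most $\delta^{4/3}\le n$, and it gives $\Omega(\delta^{8/3})$. The remaining assertions follow from Theorem 1 and the monotonicity of $H$ in $\delta$. □

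## 5 The Least Eigenvalue

Throughout this section, $A$ is the adjacency matrix of a graph on $n$ vertices, $\lambda\ge1$, and $P=A+\lambda I$ is psd. This assumption passes to induced subgraphs. We write $M=A+I$, and a vertex counts as neither a neighbour nor a non-neighbour of itself.

Since $P-M=(\lambda-1)I$, we have $\delta(M)\le(\lambda-1)\sqrt n$. Theorem 1 immediately gives

$$h(M)\le60000\,\lambda^2n^{3/2}.\tag{10}$$

We will improve this bound when $\lambda$ is small.

### 5.1 Edges Leaving a Neighbourhood

For any vertex $k$ and any vector $z$ with $z_k=0$, the Cauchy–Schwarz inequality for $P$ reads

$$\Big(\sum_iA_{ki}z_i\Big)^2\le\lambda\,z^TPz.\tag{11}$$

Together with Sect. 3, this yields a bound that does not involve $n$.

**Proposition 6.** *Let $S$ be a set of neighbours of a vertex $k$, and $T$ a set of non-neighbours of $k$. The number of edges between $S$ and $T$ is at most*

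$$\lambda^3(\lambda-1)(|S|+|T|).$$

*Proof.* Take $B=A[S,T]$. By (11), $\mathbf 1_S\mathbf 1_S^T\preceq\lambda P[S\cup T]$. So (4) gives

$$\|B\|^2\le\lambda\langle P[S\cup T],W\rangle\le\lambda(\lambda-1)\operatorname{tr}W.$$

Apply Proposition 5 with $X=P[S]$ and $Y=P[T]$. All diagonal entries of $P$ equal $\lambda$, so $\operatorname{tr}(F\circ F)\le\lambda\operatorname{tr}R\le\lambda^2|T|$. Symmetrically, $\operatorname{tr}(F'\circ F')\le\lambda^2|S|$. □

For comparison, consider a primitive strongly regular graph with integral least eigenvalue $-\lambda$, in which non-adjacent vertices have $\mu$ common neighbours. Neumaier [14] proved that $\mu\le\lambda^3(2\lambda-3)$. When the valency is at most $(n-1)/2$, Proposition 6 gives $\mu\le\lambda^3(2\lambda-2)$. Thus little is lost by dropping all regularity assumptions.

### 5.2 Large Near-Cliques

Next, we show that a vertex of large degree forces a large block that is cheap to split off. The passage to a dense neighbourhood follows Jin *et al.* [10]. The dichotomy at the end of the proof is of the type used by Hoffman [7] and by Kim, Koolen & Yang [11].

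**Proposition 7.** *There is an absolute constant $C_0$ with the following property. If some vertex has degree $d\ge C_0\lambda^6$, then there is a set $C$ of at least $d/(8\lambda)$ vertices such that:*

- *every vertex in $C$ has at most $5\lambda^2$ non-neighbours in $C$;*
- *every vertex outside $C$ has at most $5\lambda^2$ neighbours in $C$.*

*Proof.* We take $C_0$ large enough for the estimates below. Let $S$ be the neighbourhood of the given vertex, and let $m$ be the number of ones in $M[S]$. Inequality (11), with $z=\mathbf 1_S$, gives

$$m\ge d^2/\lambda-\lambda d\ge d^2/(2\lambda).$$

By (10), $M[S]$ differs from some clique packing matrix in at most $m/100$ entries.

The blocks of that matrix with size below $d/(4\lambda)$ cover at most $m/2$ entries. The larger blocks therefore cover at least $49m/100$ entries. One of them, of size $t\ge d/(4\lambda)$ say, contains at most $t^2/49$ zeros of $M$. Discard from it the vertices that have more than $t/8$ non-neighbours in the block. This leaves a set $K$ with

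$$|K|\ge t/2\ge d/(8\lambda)>60\lambda^5,$$

in which every vertex has at most $|K|/4$ non-neighbours.

Two non-adjacent vertices of $K$ have at least $|K|/2$ common neighbours in $K$. So, if $k\in K$ has $u$ non-neighbours in $K$, Proposition 6 gives $u|K|/2\le\lambda^4|K|$. Thus $u\le2\lambda^4$. Let $C$ be the set of all vertices of the graph with at most $5\lambda^4$ non-neighbours in $K$. Then $K\subseteq C$.

Put $s=\lceil4\lambda^2\rceil\le5\lambda^2$. Suppose that $X$ is a set of neighbours of a vertex $v$, that $Y$ is a set of non-neighbours of $v$, and that $|X|,|Y|\ge s$. We claim that

$$\text{at least }|X||Y|/(4\lambda)\text{ pairs in }X\times Y\text{ are non-adjacent.}\tag{12}$$

By averaging, it suffices to treat the case $|X|=|Y|=s$. Let $f$ be the number of non-adjacent pairs, and let $z=\mathbf 1_X-\mathbf 1_Y$. Then $z^TMz=-z^T(J-M)z\le2f$. So (11) gives $s^2\le\lambda(2f+2\lambda s)$, which implies (12).

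Now let $v$ be any vertex. Suppose first that it has at least $|K|/3$ neighbours in $K$. Let $X$ consist of these, and let $Y$ consist of its non-neighbours in $C$. By the definition of $C$, at most a proportion $15\lambda^4/|K|<1/(4\lambda)$ of the pairs in $X\times Y$ are non-adjacent. Hence $|Y|<s$ by (12). In particular, $v\in C$.

Otherwise, $v$ has at least $|K|/3$ non-neighbours in $K$, and so $v\notin C$. Let $Y$ consist of these, and let $X$ consist of its neighbours in $C$. The same estimate gives $|X|<s$. □

This leads to the bound (2).

**Theorem 2.** *Let $A$ be the adjacency matrix of a graph on $n$ vertices with least eigenvalue at least $-\lambda$, where $\lambda\ge1$. Then, with an absolute implied constant,*

$$h(A+I)=O\big(\min\{\lambda^2n^{3/2},\ \lambda^{3/2}n^{3/2}+\lambda^6n\}\big).$$

*Proof.* The first bound is (10). For the second, put $\Delta=\max\{C_0\lambda^6,\lambda^{3/2}\sqrt n\}$. While the remaining induced subgraph has a vertex of degree at least $\Delta$, take a set $C$ from Proposition 7, make it a block, and remove it.

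Each step changes at most $10\lambda^2n$ entries, and there are at most $8\lambda n/\Delta$ steps. Making the remaining vertices singletons costs at most $n\Delta$. The total is at most

$$80\lambda^3n^2/\Delta+n\Delta\le81\lambda^{3/2}n^{3/2}+C_0\lambda^6n.\qquad\square$$

To close, we note that Theorem 2 has the right order at both ends of its range. Example 2 has $\lambda=O(n^{1/4})$ and $h=\Omega(n^2)$. At the other end, join two cells of a $q\times q$ array when they share a row or a column. This graph has $n=q^2$ and $\lambda=2$. It has $q^2(q-1)^2$ conflicts, and each pair of vertices lies in at most $2(q-1)$ of them, so $h=\Omega(n^{3/2})$. We leave open the correct dependence on $\lambda$ between these extremes.
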